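\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}
\newtheorem{Assumption}{Assumption}
\newcommand{\Id}{\mathbf{I}}

\begin{document}

\title{A Short Stability Proof for Distributed Dual Objective Control of Flywheel Energy Storage Over Jointly Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Liu, Gao, Guo and Cai on heterogeneous flywheel energy storage matrix systems. The theorem states that their distributed control law achieves power tracking and state-of-energy balancing for all positive gains, provided that the directed switching network is jointly connected from the command generator and the generator has no eigenvalue with positive real part. We first bound the solutions of a scalar differential inequality on the network by examining the first time a large level is reached. Next, we show that this one bound makes every component of the adaptive distributed observer converge exponentially. No stability result for switched systems or consensus protocols is invoked. A small example illustrates the constants in the proof.
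\end{abstract}

\section{Introduction}

A flywheel energy storage matrix system (FESMS) operates several flywheels as one storage unit. Its controller has two tasks. The total output power must follow a reference, and the flywheels must reach the same state-of-energy (SOE), that is, the same fraction of their energy capacity. Consensus-based power sharing for a FESMS was studied by \citet{cao16}. Later, \citet{source} treated both tasks for flywheels with different inertia, friction and capacity. They found a common SOE trajectory compatible with the power reference, and estimated it at each flywheel by a two-layer version of the adaptive distributed observer of \citet{caihuang16}. Their main theorem says that this design succeeds for all positive gains over a jointly connected directed network, if the command generator has no exponentially growing mode.

In \citet{source}, the effect of the switching network is handled by two imported results. Corollary~4 of \citet{suhuang12} is used for the parameter estimates, and Corollary~1 of \citet{liuhuang19} for the state estimates. The work behind a result of the second kind can be seen in Lemma~3.1 of \citet{wliu16}, which treats leaders with distinct imaginary eigenvalues. That proof takes the exponential stability of an unperturbed switched system from \citet{suhuang12}, builds a time-varying Lyapunov function from its transition matrix, and then estimates the perturbations. More recently, \citet{chen26} allowed mildly unstable leaders by analyzing products of projections, with undirected links among the followers and specially designed gains.

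There are also direct methods for directed networks. \citet{moreau04} obtained contraction for the linear consensus protocol by extending an estimate to one more node in each time window. \citet{shi13} established robustness to additive disturbances. \citet{yang14} used convex functions of the agents' states to obtain scalar inequalities, and showed by a node-by-node contraction estimate that a small Lipschitz drift can be tolerated. Laplacian differential inequalities were studied in their own right by \citet{pc17}.

In this paper, we reprove the theorem of \citet{source} under its original hypotheses. The model, the control law and the theorem are theirs. In comparison with the arguments above, the simplifications are as follows.
\begin{itemize}
\item Nominal stability and robustness are no longer separate steps. We prove only that the solutions of one scalar inequality, which already contains the perturbations, are bounded above (Lemma~\ref{lem:bound}). This takes one contradiction on one finite interval. It needs no transition matrix of the network, no iterated contraction and no time-varying Lyapunov matrix.
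\item The six differential equations of the observer are instances of one statement (Lemma~\ref{lem:sync}), whose conclusion is preserved by sums and products. Hence no separate error system has to be derived for the individual layers.
\end{itemize}
The two lemmas are of a familiar type, and the contribution is the short route through them. We borrow the counting of nodes from \citet{moreau04} and the convexity inequality from \citet{yang14}. Arguing at a first contact time is the classical device of maximum principles \citep{pw67}. The order in which the estimates are treated, and the use of polynomial bounds on the leader's signals, follow \citet{source}.

Section~\ref{sec:not} fixes notation, and Section~\ref{sec:model} recalls the model and the problem. Section~\ref{sec:main} contains the control law and the complete proof. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes.

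\section{Notation}\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\Id$ for the identity matrix. Symmetric matrices are compared as quadratic forms. Functions of time are defined on $[0,\infty)$. Those that we differentiate are locally absolutely continuous, and differential relations are understood almost everywhere. A function $f$ \emph{decays exponentially} if $\|f(t)\|\le ce^{-\lambda t}$ for some $c,\lambda>0$ and all $t\geq0$.

A family $x=(x_0,x_1,\dots,x_N)$ of continuous scalar, vector or matrix functions is called \emph{synchronized} if $\|x_0\|$ is bounded by a polynomial in $t$ and every $x_i-x_0$ decays exponentially. A family of equal constants is synchronized. Sums and products of synchronized families of compatible sizes are synchronized. For products, this follows from
\[
x_iy_i-x_0y_0=(x_i-x_0)y_i+x_0(y_i-y_0),
\]
since each term has one exponentially decaying factor and one polynomially bounded factor.

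\section{System modeling and problem formulation}\label{sec:model}

We use the setting of \citet{source}. For $i=1,\dots,N$, flywheel $i$ has inertia $I_i>0$, friction coefficient $B_{vi}\ge0$, speed $\omega_i$ and maximum speed $\omega_{i\max}>0$. With $\gamma_i=1/\omega_{i\max}^2$, its SOE $\phi_i=\gamma_i\omega_i^2$ obeys
\begin{equation}\label{plant}
\dot\phi_i=-\frac{2B_{vi}}{I_i}\phi_i-\frac{2\gamma_i}{I_i}P_{i,out},
\end{equation}
where the output power $P_{i,out}$ is the control input. The total power $P_{FESMS}=\sum_{i=1}^NP_{i,out}$ should follow the output of the command generator
\begin{equation}\label{gen}
\dot\eta_0=S_0\eta_0,\qquad P_{REF}=C_0\eta_0,
\end{equation}
with constant $S_0\in\mathbb{R}^{q\times q}$ and $C_0\in\mathbb{R}^{1\times q}$.

The network has node set $\bar{\mathcal V}=\{0,1,\dots,N\}$, where node $0$ is the generator. It switches among finitely many weighted digraphs at instants $0=t_0<t_1<\cdots$, which are at least $\tau>0$ apart. The weight $a_{ij}(t)\ge0$ is positive exactly when the edge $(j,i)$ is present, that is, when node $i$ hears node $j$. We have $a_{ii}=a_{0j}=0$. For a family $x=(x_0,\dots,x_N)$, put
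\[
\Delta_ix=\sum_{j=0}^Na_{ij}(t)(x_j-x_i),\qquad i\in\bar{\mathcal V},
\]
so that $\Delta_0x=0$. The network is jointly connected in the following sense.

\begin{Assumption}\label{ass}
There are $\epsilon>0$ and indices $j_0<j_1<\cdots$ such that, for each $k$, the interval $[t_{j_k},t_{j_{k+1}})$ is shorter than $\epsilon$, and the union of the graphs active on it has a directed path from node $0$ to every other node.
\end{Assumption}

\begin{Remark}\label{rem:net}
We use only the following consequence. There are constants $d,w,T>0$ such that
\begin{enumerate}
\item[(N1)] $\sum_ja_{ij}(t)\le d$ for all $i$ and $t$;
\item[(N2)] whenever $s\ge0$ and $0\in R\subsetneq\bar{\mathcal V}$, some $j\in R$ and $i\notin R$ satisfy $\int_s^{s+T}a_{ij}(t)\,dt\ge w$.
\end{enumerate}
Indeed, (N1) holds because there are finitely many graphs. For (N2), let $T=t_{j_0}+2\epsilon$, and let $w$ be $\tau$ times the least positive weight. Then $[s,s+T]$ contains some $[t_{j_k},t_{j_{k+1}})$. In the corresponding union graph, a path from $0$ to a node outside $R$ has an edge leaving $R$, and that edge is active for a time at least $\tau$.
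\end{Remark}

\begin{Problem}\label{prob}
Find a distributed control law for \eqref{plant} under which, for all $i,j=1,\dots,N$, the errors
\begin{equation}\label{errors}
P_{FESMS}-P_{REF},\qquad \phi_i-\phi_j,\qquad \dot\phi_i-\dot\phi_j
\end{equation}
tend to zero as $t\to\infty$.
\end{Problem}

\section{Main results}\label{sec:main}

We first reduce Problem~\ref{prob} to the tracking of a single trajectory. We then recall the control law and prove its convergence.

\subsection{Problem solvability}

The common SOE trajectory of \citet{source} is a solution of
\begin{equation}\label{common}
\dot\psi_0=-\alpha_0\psi_0-\beta_0P_{REF},\qquad
\beta_0=\Big(\sum_{i=1}^N\frac{I_i}{2\gamma_i}\Big)^{-1},\qquad
\alpha_0=\beta_0\sum_{i=1}^N\frac{B_{vi}}{\gamma_i}\ge0.
\end{equation}
Their Lemma~1 concerns flywheels that lie exactly on this trajectory. The next identity also covers flywheels that only approach it.

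\begin{Lemma}\label{lem:power}
Let $\bar\phi_i=\phi_i-\psi_0$. Along any solutions of \eqref{plant} and \eqref{common},
\begin{equation}\label{identity}
P_{FESMS}-P_{REF}=-\sum_{i=1}^N\frac{I_i\dot{\bar\phi}_i+2B_{vi}\bar\phi_i}{2\gamma_i}.
\end{equation}
Hence the errors \eqref{errors} decay exponentially if all $\bar\phi_i$ and $\dot{\bar\phi}_i$ do.
\end{Lemma}

\begin{proof}
Solving \eqref{plant} and \eqref{common} for the powers gives
\[
P_{FESMS}=-\sum_{i=1}^N\frac{I_i\dot\phi_i+2B_{vi}\phi_i}{2\gamma_i},\qquad
P_{REF}=-\sum_{i=1}^N\frac{I_i\dot\psi_0+2B_{vi}\psi_0}{2\gamma_i}.
\]
Subtract, and note that $\phi_i-\phi_j=\bar\phi_i-\bar\phi_j$.
\end{proof}

\subsection{Control design}

In the design of \citet{source}, node $0$ runs \eqref{gen} and \eqref{common}. Flywheel $i$ keeps estimates $S_i,C_i,\alpha_i,\beta_i,\eta_i,\psi_i$ of the corresponding quantities with index $0$, and applies
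\begin{subequations}\label{law}
\begin{align}
\dot S_i&=\mu_S\Delta_iS,\quad \dot C_i=\mu_C\Delta_iC,\quad
\dot\alpha_i=\mu_\alpha\Delta_i\alpha,\quad \dot\beta_i=\mu_\beta\Delta_i\beta,\label{law:par}\\
\dot\eta_i&=S_i\eta_i+\mu_\eta\Delta_i\eta,\label{law:eta}\\
\dot\psi_i&=-\alpha_i\psi_i-\beta_iC_i\eta_i+\mu_\psi\Delta_i\psi,\label{law:psi}\\
P_{i,out}&=-\frac{I_i}{2\gamma_i}\Big(-\alpha_i\psi_i-\beta_iC_i\eta_i-\kappa(\phi_i-\psi_i)+\frac{2B_{vi}}{I_i}\phi_i\Big).\label{law:out}
\end{align}
\end{subequations}
Here $C_i\eta_i$ is the local estimate of $P_{REF}$. Since $\Delta_0=0$, equations \eqref{law:par}--\eqref{law:psi} hold for $i=0$ as well.

\subsection{Stability analysis}

Connectivity enters the proof only through the following lemma.

\begin{Lemma}\label{lem:bound}
Under Assumption~\ref{ass}, for every $\mu>0$ there is $\delta>0$ with the following property. If $v_0\equiv0$ and the real functions $v_1,\dots,v_N$ satisfy
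\begin{equation}\label{ineq}
\dot v_i\le\mu\Delta_iv+\delta v_i+1
\end{equation}
from some time $\bar t\geq 0$ on, then they are bounded above.
\end{Lemma}

\begin{proof}
Set
\[
D=\mu d+1,\qquad \theta=\min\{1,\mu w\},\qquad \delta=\tfrac12\theta^Ne^{-DNT}.
\]
Note that \eqref{ineq} also holds for $i=0$. Choose $K\ge1/\delta$ larger than all values of the $v_i$ on $[0,\bar t+NT]$. We claim that no $v_i$ ever reaches $K$. Otherwise, let $t^*$ be the first time at which one does, say $v_m(t^*)=K$, and let $s=t^*-NT>\bar t$.

On $[s,t^*]$ we have $v_i\le K$ for all $i\in\bar{\mathcal V}$, so
\[
z_i:=(1+2\delta)K-v_i\ \ge\ 2\delta K\ \ge\ \delta v_i+1 .
\]
By \eqref{ineq} and (N1), it follows that $\dot z_i\ge\mu\Delta_iz-z_i\ge\mu\sum_ja_{ij}z_j-Dz_i$. Thus the positive functions $y_i=e^{D(t-s)}z_i$ satisfy
\begin{equation}\label{mono}
\dot y_i\ge\mu\sum_{j=0}^Na_{ij}(t)y_j\ge0\qquad\text{on }[s,t^*].
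\end{equation}

For $k=0,\dots,N$, let $R_k=\{i\in\bar{\mathcal V}:y_i(s+kT)>\theta^kK\}$. We have $0\in R_0$ because $y_0(s)=(1+2\delta)K$. Also $R_k\subseteq R_{k+1}$, because the $y_i$ are nondecreasing and $\theta\le1$. If $k<N$ and $R_k\ne\bar{\mathcal V}$, take $j\in R_k$ and $i\notin R_k$ as in (N2) for the interval $[s+kT,s+(k+1)T]$. Integrating \eqref{mono} over this interval gives
\[
y_i(s+(k+1)T)\ge\mu w\,y_j(s+kT)>\theta^{k+1}K,
\]
so $i\in R_{k+1}$. The sets therefore gain a node at each step until they are full, and $R_N=\bar{\mathcal V}$. But $y_m(t^*)=e^{DNT}\,2\delta K=\theta^NK$, so $m\notin R_N$, a contradiction.
\end{proof}

Applying this bound to exponentially weighted errors gives convergence.

\begin{Lemma}\label{lem:sync}
Let Assumption~\ref{ass} hold and let $\mu>0$. Let $A$ and $u$ be synchronized families with values in $\mathbb{R}^{n\times n}$ and $\mathbb{R}^n$, where $A_0$ is constant and has no eigenvalue with positive real part. Then every solution of
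\begin{equation}\label{general}
\dot x_i=A_ix_i+u_i+\mu\Delta_ix,\qquad i=0,1,\dots,N,
\end{equation}
exists on $[0,\infty)$ and is synchronized.
\end{Lemma}

\begin{proof}
Solutions are global because \eqref{general} is linear with locally bounded coefficients. Since $e^{A_0t}$ and $u_0$ are polynomially bounded, so is $x_0(t)=e^{A_0t}x_0(0)+\int_0^te^{A_0(t-r)}u_0(r)\,dr$. Hence $f_i=(A_i-A_0)x_0+u_i-u_0$ decays exponentially.

Take $\delta$ from Lemma~\ref{lem:bound}. The positive definite matrix $Q=2\int_0^\infty e^{-\delta r}e^{A_0^\top r}e^{A_0r}\,dr$ satisfies
\[
A_0^\top Q+QA_0=\delta Q-2\Id .
\]
Choose $\lambda>0$ so small that $2\lambda Q<\Id$ and $e^{\lambda t}f_i\to0$ for all $i$. Since $A_i\to A_0$, for all large $t$ we have
\begin{equation}\label{late}
A_i^\top Q+QA_i+2\lambda Q\le\delta Q-\Id,\qquad \|e^{\lambda t}Qf_i\|\le1 .
\end{equation}
Put $\xi_i=e^{\lambda t}(x_i-x_0)$ and $v_i=\xi_i^\top Q\xi_i$. Then $v_0\equiv0$, and
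\begin{gather*}
\dot\xi_i=(A_i+\lambda\Id)\xi_i+e^{\lambda t}f_i+\mu\Delta_i\xi,\\
2\xi_i^\top Q(\xi_j-\xi_i)=v_j-v_i-(\xi_j-\xi_i)^\top Q(\xi_j-\xi_i)\le v_j-v_i .
\end{gather*}
Together with \eqref{late}, these give, for all large $t$,
\[
\dot v_i\le\mu\Delta_iv+\delta v_i-\|\xi_i\|^2+2\|\xi_i\|\le\mu\Delta_iv+\delta v_i+1 .
\]
By Lemma~\ref{lem:bound}, each $v_i$, and hence each $\xi_i$, is bounded. Thus $x_i-x_0=e^{-\lambda t}\xi_i$ decays exponentially.
\end{proof}

We can now prove Theorem~1 of \citet{source}, with the exponential convergence made explicit.

\begin{theorem}\label{thm}
Consider \eqref{plant}, \eqref{gen} and \eqref{common}. Suppose that Assumption~\ref{ass} holds and that $S_0$ has no eigenvalue with positive real part. Then, for all $\mu_S,\mu_C,\mu_\eta,\mu_\alpha,\mu_\beta,\mu_\psi,\kappa>0$ and all initial conditions, the closed-loop solution under \eqref{law} exists on $[0,\infty)$ and the errors \eqref{errors} decay exponentially. In particular, \eqref{law} solves Problem~\ref{prob}.
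\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sync}, with the appropriate gain, to the following rows in order:
\[
\begin{array}{c|c|c|c}
\text{equation}&x_i&A_i&u_i\\ \hline
\eqref{law:par}&\text{each entry of }S_i,\ C_i,\ \alpha_i,\ \beta_i&0&0\\
\eqref{law:eta}&\eta_i&S_i&0\\
\eqref{law:psi}&\psi_i&-\alpha_i&-\beta_iC_i\eta_i
\end{array}
\]
In each row, $A$ and $u$ are zero or are synchronized by the earlier rows. Moreover, $A_0$ is $0$, $S_0$ or $-\alpha_0\le0$. So all six families are synchronized, and therefore so is
\[
h_i=(\kappa-\alpha_i)\psi_i-\beta_iC_i\eta_i,\qquad i=0,\dots,N.
\]
Equations \eqref{plant} and \eqref{law:out} give $\dot\phi_i=-\kappa\phi_i+h_i$, while \eqref{common} reads $\dot\psi_0=-\kappa\psi_0+h_0$. Hence
\[
\dot{\bar\phi}_i=-\kappa\bar\phi_i+(h_i-h_0).
\]
This is a stable scalar linear equation with a continuous, exponentially decaying input. Thus $\bar\phi_i$ exists for all $t\ge0$ and decays exponentially, and by the equation so does $\dot{\bar\phi}_i$. Lemma~\ref{lem:power} finishes the proof.
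\end{proof}

\begin{Remark}
The dwell time and the finiteness of the set of graphs were used only in Remark~\ref{rem:net}. Theorem~\ref{thm} therefore holds, with the same proof, for any measurable weights $a_{ij}(t)\ge0$ with $a_{0j}=0$ that satisfy (N1) and (N2).
\end{Remark}

\section{Numerical example}\label{sec:ex}

This example is computed by hand to show the role of $\delta$, and is not part of the proof. Let $N=2$ and $\mu=1$. Let the only edge be $(0,1)$ on $[2k,2k+1)$ and $(1,2)$ on $[2k+1,2k+2)$, with unit weights. The network is disconnected at every instant, but (N1) and (N2) hold with $d=w=1$ and $T=2$. The proof of Lemma~\ref{lem:bound} gives $\delta=e^{-8}/2\approx1.7\times10^{-4}$.

Some restriction on $\delta$ is necessary. With equality in \eqref{ineq} and $v_1(0)=1$, we get $v_1(2k)\ge e^{(2\delta-1)k}$, which is unbounded if $\delta>1/2$.

It also matters that $\delta$ is positive. For a ramp reference, the generator matrix and the matrix used in Lemma~\ref{lem:sync} are
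\[
S_0=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
Q=2\begin{pmatrix}\delta^{-1}&\delta^{-2}\\ \delta^{-2}&\delta^{-1}+2\delta^{-3}\end{pmatrix}.
\]
No positive definite $Q$ makes $S_0^\top Q+QS_0$ negative semidefinite, since the determinant of this matrix is $-Q_{11}^2<0$. The term $\delta v_i$ in \eqref{ineq} absorbs this growth, together with the mismatch $S_i-S_0$ and the weight $e^{\lambda t}$. The small size of $\delta$ affects only the decay rate certified by the proof, and places no restriction on the gains.

\section{Conclusion}\label{sec:con}

We have given a self-contained proof that the control law of \citet{source} achieves power tracking and SOE balancing exponentially for all positive gains, when the network is jointly connected and the generator has no eigenvalue with positive real part. The analysis of the network reduces to one first-contact argument for a scalar inequality, which serves every layer of the observer.

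\end{document}
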